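\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage[hypertexnames=false,hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dF}{d_{\cF}}
\newcommand{\qs}{q^\star}
\newcommand{\qh}{\widehat q}

\title{A Coin-Flipping Proof of the Evaluability Dichotomy\\
for Integral Probability Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An integral probability metric (IPM) measures how well a class of tests can
tell a generative model from the ground truth. Aiyer, Mansour, Moran and Shao
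showed that binary test classes fall into two kinds. When the VC dimension is
finite, the IPM can be estimated from samples. When it is infinite, the better
of two models can be selected up to a factor of $3$, and no smaller factor is
possible.

We give a short, self-contained proof of this theorem, including its sample
complexity bounds. The hard direction, that $3$ cannot be improved, is reduced
to two expectations of a single two-valued random variable. The reduction uses
the fact that a coin with a random mean-zero bias is fair if it is flipped
only once. A brief blocking argument extends the proof to real-valued tests,
where the known proof depends on uniform convergence at the optimal scale.
\end{abstract}

\section{Introduction}

Suppose that two generative models are to be compared on held-out data, and
that a model is judged by its largest discrepancy from the ground truth over a
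class $\cF$ of tests. The main theorem of \citet[Theorem~3.2]{amms} says how
well this can be done for binary tests. The best approximation factor is $1$
if $\cF$ has finite VC dimension, and it is $3$ otherwise.

Their proof of the second case calls on two theorems of \citet{bkm}. The upper
bound goes through an improper density estimator with factor $2$. The lower
bound is imported from proper density estimation in total variation. The first
of these can be avoided by a classical method, the Scheff\'e test. The second
holds the real difficulty, and its original proof had a gap that was found and
repaired by \citet{aacs}. This leads us to ask:

\begin{center}
\textbf{How little is needed to show that a rich test class forces the factor
$3$?}
\end{center}

Our answer is a fact about one real random variable. If $\E\Theta=0$ and
$\beta>0$, then $\E|\Theta-\beta|\ge\beta$, and so
\begin{equation}\label{eq:scalar}
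\E|\Theta+\beta|\;\le\;\E|\Theta-\beta|+2\beta\;\le\;3\,\E|\Theta-\beta|.
\end{equation}
A variable with the two values $\beta$ and $-1$ shows, as $\beta\to0$, that
this constant is sharp. Using independent copies of that variable as the
biases of many coins defeats every evaluation algorithm that claims a smaller
factor.

\paragraph{Our Contributions}
The theorems below are known, and our contribution lies in their proofs.
Table~\ref{tab:summary} compares the ingredients.

\begin{table}[t]
\centering
\caption{Ingredients of the Lower Bounds}
\label{tab:summary}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|p{2.2cm}|p{7cm}|p{5.6cm}|}
\hline
\textbf{Tests} & \textbf{Earlier Proofs} & \textbf{This Proof}\\
\hline
Binary &
A balanced family of ground truths for each candidate, a collision bound,
and a Le Cam-type testing lemma \citep{bkm,aacs} &
IID copies of one two-valued variable, a collision bound, and the law of
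large numbers\\
\hline
Real-valued &
Uniform convergence at the optimal scale, proved through partial concept
classes \citep{ammsw} &
The same coins, one blocking step, and the triangle inequality\\
\hline
\end{tabular}
\end{table}

\begin{itemize}
\item \textbf{A Direct Proof of the Binary Dichotomy.} We prove the full
statement (Theorem~\ref{thm:binary}) from Sauer's lemma, Hoeffding's
inequality and the weak law of large numbers. The lower bound needs only the
last of these. The two upper bounds are classical arguments, which we write
out in full.

\item \textbf{The Same Proof for Real-Valued Tests.} We show that the factor
$3$ remains optimal whenever the fat-shattering dimension is infinite at some
scale (Theorem~\ref{thm:real}). No uniform convergence theorem or covering
number bound is used.
\end{itemize}

\subsection{Related Work}

\paragraph{Selecting Between Two Distributions}
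The factor $3$ upper bound in total variation is due to \citet{yatracos}. Our
algorithm is the Scheff\'e test \citep[Chapter~6]{dl}, with a nearly optimal
test from $\cF$ in place of the Scheff\'e set. \citet{ms} proved that $3$ is
optimal within a restricted family of algorithms.

The closest predecessors of our lower bound are those of \citet{bkm} and
\citet{aacs}, which cover all algorithms. Both build one family of ground
truths for each candidate and show by a birthday argument that the families
are hard to tell apart. \citet{bkm} use a mixture form of Le Cam's lemma and a
lemma on total variation under conditioning. \citet{aacs}, who also treat more
than two candidates, divide the domain into pieces and the pieces into
intervals. They balance each interval by planting exactly one empty or heavy
point in it, and conclude with a coupling lemma. We keep the birthday argument
and the shape of their instance, whose masses are $1\pm\beta$, $0$ and $2$
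times the uniform mass. We simplify how the instance is drawn and analyzed.

\paragraph{Independent Priors in Distribution Testing}
Perturbing pairs of points independently is a familiar device from uniformity
testing \citep{paninski}. Product priors with matching moments are a standard
route to lower bounds for distance estimation; see, for example, \citet{jhw}.
Our proof uses these ideas in their most basic form, with only the mean
matched.

\paragraph{Real-Valued Test Classes}
\citet{amms} asked whether $3$ is also optimal for real-valued tests, and
\citet{ammsw} proved that it is. Their argument relies on their theorem that
finite fat-shattering dimension gives uniform convergence with no loss in
scale. We use instead the blocking argument with which \citet{james} showed
that $\ell_1$ cannot be distorted; see also \citet{giesy}.

\section{Problem Setup}

We work in the framework of \citet{amms}. A \emph{model} is a probability
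distribution on a domain $\cX$. We write $q(\phi)=\int\phi\,dq$, also when $q$
is a signed measure. The data $S=(x_1,\dots,x_m)$ are drawn IID from an unknown
model $\qs$, the \emph{ground truth}, and $\qh$ is their empirical
distribution. Logarithms are natural. As usual, tests and the suprema in the
uniform convergence argument are taken to be measurable.

\begin{definition}[IPM]
For a nonempty class $\cF\subseteq[0,1]^{\cX}$, let
$\dF(q,q')=\sup_{\phi\in\cF}|q(\phi)-q'(\phi)|$.
\end{definition}

An \emph{evaluation algorithm} receives two candidate models and the data $S$,
and returns one of the candidates. It may be randomized.

\begin{definition}[Evaluability]
Let $c\ge1$. The metric $\dF$ is \emph{$c$-weakly evaluable} if some evaluation
algorithm and some function $m(\eps,\delta)$ have the following property. For
all $\eps,\delta\in(0,1)$, all pairs of candidates, all $\qs$ and all
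$m\ge m(\eps,\delta)$, the returned candidate $q$ and the other candidate $q'$
satisfy
\begin{equation}\label{eq:eval}
\dF(q,\qs)\le c\,\dF(q',\qs)+\eps
\end{equation}
with probability at least $1-\delta$. The case $c=1$ is called \emph{strong
evaluability}.
\end{definition}

\begin{definition}[Estimability]
The metric $\dF$ is \emph{estimable} if some score $s(q,S)$ and some function
$m(\eps,\delta)$ have the following property. For all $\eps,\delta\in(0,1)$,
all $q,\qs$ and all $m\ge m(\eps,\delta)$, we have
$|s(q,S)-\dF(q,\qs)|\le\eps$ with probability at least $1-\delta$.
\end{definition}

An estimable metric is strongly evaluable: estimate both distances with
parameters $\eps/2,\delta/2$ and return the candidate with the lower score.

\section{Binary Test Classes}\label{sec:binary}

A class $\cF\subseteq\{0,1\}^{\cX}$ \emph{shatters} a finite set if it realizes
all binary labelings of that set. Its VC dimension is the supremum of the sizes
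of the shattered sets.

\begin{restatable}{theorem}{binarythm}\label{thm:binary}
Let $\cF\subseteq\{0,1\}^{\cX}$ have VC dimension $d$.
\begin{itemize}
\item If $d<\infty$, then $\dF$ is estimable from
$m\ge\frac{4}{\eps^2}\bigl(d\log\frac{8}{\eps^2}+\log\frac2\delta\bigr)$
samples, and hence is strongly evaluable.
\item If $d=\infty$, then $\dF$ is $3$-weakly evaluable from
$m\ge\frac{8}{\eps^2}\log\frac2\delta$ samples, and is not $c$-weakly evaluable
for any $c<3$.
\end{itemize}
\end{restatable}

This is Theorem~3.2 of \citet{amms} with explicit constants. For
$\eps,\delta\le\frac12$, the first bound is
$O\bigl((d\log(1/\eps)+\log(1/\delta))/\eps^2\bigr)$. The second is at most a
constant times each of $(2+\log(1/\delta))/\eps^2$ and
$\log^{3/2}(1/\delta)/\eps^{5/2}$, so it gives the minimum stated there. The
complete proof is in Appendix~\ref{app:binary}.

\paragraph{Proof Sketch}
For the lower bound, regard $2n$ shattered points as the faces of $n$ coins. A
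sample is produced by picking a coin uniformly and flipping it. One candidate
gives every coin the bias $\beta$, and the other gives every coin the bias
$-\beta$. On fair coins the algorithm returns one of them, say the second, at
least half of the time. Now let the true biases be independent copies of a
mean-zero variable $\Theta$. For large $n$ it is unlikely that any coin is
flipped twice, so the algorithm behaves as it does on fair coins. Yet the
distance from the ground truth is about $\frac12\E|\Theta+\beta|$ for the second
candidate and $\frac12\E|\Theta-\beta|$ for the first. Since \eqref{eq:scalar}
is sharp, the ratio can be made arbitrarily close to $3$.

\paragraph{Discussion}
Every vector of biases defines a probability distribution, so the biases need
to balance only in expectation and can be drawn independently. This removes the
intervals and the planted points, and makes indistinguishability a one-line
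product formula. We also choose the ground truth after seeing which candidate
the algorithm favors on fair coins. One family of ground truths is then enough,
and no testing lemma or distance between sample laws is needed.

\section{Real-Valued Test Classes}\label{sec:real}

A class $\cF\subseteq[0,1]^{\cX}$ \emph{$\gamma$-shatters} the points
$z_1,\dots,z_k$ if there are thresholds $r_1,\dots,r_k$ such that each
$y\in\{\pm1\}^k$ has a test $\phi\in\cF$ with $y_i(\phi(z_i)-r_i)\ge\gamma$ for
all $i$. The following theorem was first proved by \citet{ammsw}.

\begin{restatable}{theorem}{realthm}\label{thm:real}
Suppose that, for some $\gamma>0$, the class $\cF\subseteq[0,1]^{\cX}$
$\gamma$-shatters arbitrarily large sets. Then $\dF$ is $3$-weakly evaluable,
and is not $c$-weakly evaluable for any $c<3$.
\end{restatable}

\paragraph{Proof Sketch}
The binary proof uses only that the distance between two collections of coins
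is proportional to the $\ell_1$ distance between their biases. On a
$\gamma$-shattered set this holds only up to a constant factor, which would
spoil the constant $3$. We therefore let each face be a distribution on a block
of points. At a suitable block length, forming longer signed averages produces
almost no further cancellation, and proportionality is restored up to a
vanishing error. The details are in Appendix~\ref{app:real}.

\section{Open Questions}

\paragraph{Sample Complexity Below the Factor $3$}
Fix $c<3$. Our lower bound works as soon as $n\ge6m^2$ and $n$ exceeds a
constant depending on $c$. A class of large finite VC dimension $d$ therefore
needs $\Omega(\sqrt d)$ samples at $\delta=1/3$ and some $\eps=\eps(c)$, while
$O(d)$ samples suffice. \citet{ammsw} ask how the sample complexity varies with
$c$ on finite domains. Can other choices of $\Theta$ give the sharp answer with
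a comparably short proof?

\paragraph{Block Lengths for Real-Valued Tests}
The block length in Theorem~\ref{thm:real} comes from approaching an infimum,
and our proof does not bound it. What is the best quantitative version for
classes whose fat-shattering dimension is large but finite?

\begin{thebibliography}{99}

\bibitem[Aamand et~al.(2026)]{aacs}
A.~Aamand, M.~Aliakbarpour, J.~Y. Chen, and S.~Silwal (2026).
How fast can you find a good hypothesis?
In \emph{COLT}. arXiv:2509.03734.

\bibitem[Aiyer et~al.(2026a)]{amms}
S.~Aiyer, Y.~Mansour, S.~Moran, and H.~Shao (2026a).
A theoretical framework for statistical evaluability of generative models.
arXiv:2604.05324.

\bibitem[Aiyer et~al.(2026b)]{ammsw}
S.~Aiyer, Y.~Mansour, S.~Moran, H.~Shao, and T.~Waknine (2026b).
Scale-sensitive shattering: Learnability and evaluability at optimal scale.
arXiv:2605.13684.

\bibitem[Bousquet et~al.(2019)]{bkm}
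O.~Bousquet, D.~Kane, and S.~Moran (2019).
The optimal approximation factor in density estimation.
In \emph{COLT}. Corrected version at arXiv:1902.05876.

\bibitem[Devroye and Lugosi(2001)]{dl}
L.~Devroye and G.~Lugosi (2001).
\emph{Combinatorial Methods in Density Estimation}. Springer.

\bibitem[Giesy(1966)]{giesy}
D.~P. Giesy (1966).
On a convexity condition in normed linear spaces.
\emph{Transactions of the AMS}, 125.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding (1963).
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58.

\bibitem[James(1964)]{james}
R.~C. James (1964).
Uniformly non-square Banach spaces.
\emph{Annals of Mathematics}, 80.

\bibitem[Jiao et~al.(2018)]{jhw}
J.~Jiao, Y.~Han, and T.~Weissman (2018).
Minimax estimation of the $L_1$ distance.
\emph{IEEE Transactions on Information Theory}, 64.

\bibitem[Mahalanabis and \v{S}tefankovi\v{c}(2008)]{ms}
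S.~Mahalanabis and D.~\v{S}tefankovi\v{c} (2008).
Density estimation in linear time. In \emph{COLT}.

\bibitem[Paninski(2008)]{paninski}
L.~Paninski (2008).
A coincidence-based test for uniformity given very sparsely sampled discrete
data. \emph{IEEE Transactions on Information Theory}, 54.

\bibitem[Sauer(1972)]{sauer}
N.~Sauer (1972).
On the density of families of sets.
\emph{Journal of Combinatorial Theory, Series A}, 13.

\bibitem[Vapnik and Chervonenkis(1971)]{vc}
V.~N. Vapnik and A.~Ya. Chervonenkis (1971).
On the uniform convergence of relative frequencies of events to their
probabilities. \emph{Theory of Probability and Its Applications}, 16.

\bibitem[Yatracos(1985)]{yatracos}
Y.~G. Yatracos (1985).
Rates of convergence of minimum distance estimators and Kolmogorov's entropy.
\emph{Annals of Statistics}, 13.

\end{thebibliography}

\appendix

\section{Proofs From Section~\ref{sec:binary}}\label{app:binary}

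The upper bounds use two standard facts. A binary class of VC dimension $d$
induces at most $\sum_{k\le d}\binom Nk$ labelings of any $N$ points
\citep{sauer}. The average of $m$ IID variables in $[0,1]$ differs from its
mean by more than $t$ with probability at most $2e^{-2mt^2}$ \citep{hoeffding}.

\binarythm*

\begin{proof}
\textbf{No factor below $3$ when $d=\infty$.}
Suppose that an algorithm $\cA$ achieves a factor $c<3$. Choose
$\beta\in(0,1)$ with $\frac{3-\beta}{1+\beta}>c$. Let $\Theta$ equal $\beta$
with probability $\frac1{1+\beta}$ and $-1$ otherwise. Then
\[
\E\Theta=0,\qquad
\E|\Theta-\beta|=\beta,\qquad
\E|\Theta+\beta|=\beta\,\frac{3-\beta}{1+\beta}.
\]
Fix $\eps\in(0,1)$ with $\E|\Theta+\beta|-c\,\E|\Theta-\beta|>2\eps$, and let
$m=m(\eps,1/3)$. These choices stay fixed as $n\to\infty$.

Label $2n$ shattered points as $(i,y)$, with \emph{coin} $i\in[n]$ and
\emph{face} $y\in\{\pm1\}$. For $\theta\in[-1,1]^n$, define the model
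$p_\theta(i,y)=\frac{1+y\theta_i}{2n}$. Since the points are shattered,
\begin{equation}\label{eq:l1}
\dF(p_\theta,p_{\theta'})
=\sup_{\phi\in\cF}\Bigl|\frac1{2n}\sum_{i=1}^n(\theta_i-\theta'_i)
\bigl(\phi(i,1)-\phi(i,-1)\bigr)\Bigr|
=\frac1{2n}\sum_{i=1}^n|\theta_i-\theta'_i|.
\end{equation}
Give $\cA$ the candidates $q_\pm=p_{\pm(\beta,\dots,\beta)}$. On $m$ samples
from $p_0$, it returns one of them with probability at least $\frac12$. We may
assume that this is $q_-$, by exchanging the names of the two faces of every
coin if necessary.

Now draw $\theta_1,\dots,\theta_n$ as independent copies of $\Theta$, and take
$\qs=p_\theta$. By \eqref{eq:l1} and the weak law of large numbers,
\begin{equation}\label{eq:lln}
\dF(q_-,\qs)\to\tfrac12\E|\Theta+\beta|
\quad\text{and}\quad
\dF(q_+,\qs)\to\tfrac12\E|\Theta-\beta|
\quad\text{in probability.}
\end{equation}
So, with probability $1-o(1)$, returning $q_-$ violates \eqref{eq:eval}.

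On the other hand, by independence and $\E\Theta=0$, each data sequence
$(i_1,y_1),\dots,(i_m,y_m)$ with distinct coins occurs with probability
\begin{equation}\label{eq:fair}
\E_\theta\prod_{j=1}^m\frac{1+y_j\theta_{i_j}}{2n}=\frac1{(2n)^m},
\end{equation}
exactly as it does under $p_0$. The remaining sequences have total probability
at most $\binom m2/n$ under $p_0$. Hence $\cA$ returns $q_-$ with probability
at least $\frac12-\binom m2/n$. Its failure probability, averaged over
$\theta$, is therefore at least $\frac12-o(1)$. This contradicts the guarantee
that it is at most $\frac13$ for every $\theta$.

\medskip\noindent
\textbf{The factor $3$ is achievable.}
This part holds for every $\cF\subseteq[0,1]^{\cX}$. Given candidates $q_1,q_2$
and the sample size $m$, and before looking at the data, choose $\phi\in\cF$
with $|q_1(\phi)-q_2(\phi)|\ge\dF(q_1,q_2)-1/m$. Return a candidate $q$ that
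minimizes $|q(\phi)-\qh(\phi)|$, and call the other one $q'$.

If $m\ge8\eps^{-2}\log(2/\delta)$, then $1/m\le\eps/2$, and Hoeffding's
inequality gives $|\qh(\phi)-\qs(\phi)|\le\eps/4$ with probability at least
$1-\delta$. In that event,
\[
\dF(q,q')\le|q(\phi)-q'(\phi)|+\tfrac\eps2
\le2\,|q'(\phi)-\qh(\phi)|+\tfrac\eps2
\le2\,\dF(q',\qs)+\eps .
\]
Thus $\dF(q,\qs)\le\dF(q,q')+\dF(q',\qs)\le3\,\dF(q',\qs)+\eps$.

\medskip\noindent
\textbf{Estimability when $d<\infty$.}
Use the score $s(q,S)=\dF(q,\qh)$. Its error is at most $Z=\dF(\qh,\qs)$, which
we bound by the symmetrization method of \citet{vc}. Let $x'_1,\dots,x'_m$ be a
second, independent sample from $\qs$, and let $\sigma_1,\dots,\sigma_m$ be
independent uniform signs. Apply Jensen's inequality to the second sample, and
then swap $x_j$ with $x'_j$ whenever $\sigma_j=-1$. The swaps preserve the
joint law, so
\[
\E e^{\eps mZ}\le
\E\sup_{\phi\in\cF}\exp\Bigl(\eps\Bigl|\sum_{j=1}^m
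\sigma_j\bigl(\phi(x_j)-\phi(x'_j)\bigr)\Bigr|\Bigr).
\]
Given both samples, Sauer's lemma leaves at most $K=\sum_{k\le d}\binom{2m}k$
different terms in the supremum. Each has expectation at most
$2(\cosh\eps)^m\le2e^{m\eps^2/2}$ over the signs, because
$e^{|u|}\le e^u+e^{-u}$. With $t=\eps^2/8$, we have
$K\le t^{-d}(1+t)^{2m}\le(8/\eps^2)^de^{m\eps^2/4}$. Bounding the supremum by
the sum and applying Markov's inequality gives
\[
\Pr[Z>\eps]\le e^{-m\eps^2}\cdot2Ke^{m\eps^2/2}
\le2\,(8/\eps^2)^d\,e^{-m\eps^2/4}.
\]
This is at most $\delta$ for the stated $m$.
\end{proof}

\section{Proofs From Section~\ref{sec:real}}\label{app:real}

\realthm*

\begin{proof}
The upper bound was proved in Appendix~\ref{app:binary}. For the lower bound,
we first find a substitute for \eqref{eq:l1}.

Consider the seminorm $\|\nu\|=\sup_{\phi\in\cF}|\nu(\phi)|$ on finitely
supported signed measures. Let $V$ be the set of differences of two unit point
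masses, and define
\[
D_N=\sup_{v_1,\dots,v_N\in V}\;\min_{\sigma\in\{\pm1\}^N}
\Bigl\|\frac1N\sum_{j=1}^N\sigma_jv_j\Bigr\|\in[0,1],
\qquad
\lambda=\inf_{N\ge1}D_N .
\]
We claim that $\lambda\ge2\gamma$. Pair up $2N$ points that are
$\gamma$-shattered to form $v_1,\dots,v_N$. Any signed average $\nu$ of these
has mass $\pm1/N$ at each of the $2N$ points. Let $\phi,\psi\in\cF$ realize
this sign pattern and its opposite. Then $\nu(\phi)-\nu(\psi)\ge4\gamma$, so
$\|\nu\|\ge2\gamma$, as claimed.

Fix $n$, put $\eta=1/n$, and choose $L$ with $D_L\le\lambda+\eta$. Since
$D_{nL}\ge\lambda$, there is a list of $nL$ elements of $V$ all of whose signed
averages have seminorm at least $\lambda-\eta$. Split it into $n$ blocks of
length $L$. By the choice of $L$, block $i$ has a signed average $w_i$ with
$\|w_i\|\le\lambda+\eta$. For each $s\in\{\pm1\}^n$, the measure
$\frac1n\sum_is_iw_i$ is a signed average of the whole list, so its seminorm is
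at least $\lambda-\eta$.

Given $a\in[-1,1]^n$, put $t=\frac1n\sum_i|a_i|$ and write
$a_i=s_i-s_i(1-|a_i|)$ with $s_i\in\{\pm1\}$. The triangle inequality gives
\begin{equation}\label{eq:james}
(\lambda+\eta)\,t\;\ge\;\Bigl\|\frac1n\sum_{i=1}^na_iw_i\Bigr\|
\;\ge\;(\lambda-\eta)-(\lambda+\eta)(1-t)\;\ge\;\lambda t-2\eta .
\end{equation}
Since $V=-V$, each $w_i$ is an average of elements of $V$, and so is a
difference $\mu_{i,1}-\mu_{i,-1}$ of two models. Redefine
\[
p_\theta=\sum_{i=1}^n\sum_{y\in\{\pm1\}}\frac{1+y\theta_i}{2n}\,\mu_{i,y}.
\]
Then $p_\theta-p_{\theta'}=\frac1n\sum_ia_iw_i$ with $a=(\theta-\theta')/2$,
and \eqref{eq:james} yields
\begin{equation}\label{eq:approx}
\Bigl|\dF(p_\theta,p_{\theta'})
-\frac{\lambda}{2n}\sum_{i=1}^n|\theta_i-\theta'_i|\Bigr|\le\frac2n
\qquad\text{for all }\theta,\theta'\in[-1,1]^n .
\end{equation}

Now suppose that $\cA$ achieves a factor $c<3$, and take $\beta$ and $\Theta$
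as in Appendix~\ref{app:binary}. Fix $\eps\in(0,1)$ with
$\lambda\bigl(\E|\Theta+\beta|-c\,\E|\Theta-\beta|\bigr)>2\eps$, and let
$m=m(\eps,1/3)$. Neither depends on $n$. The candidates
$q_\pm=p_{\pm(\beta,\dots,\beta)}$ are distinct for large $n$, by
\eqref{eq:approx}. Exchanging $\mu_{i,1}$ with $\mu_{i,-1}$ for all $i$
preserves \eqref{eq:approx}. We may therefore again assume that $\cA$ returns
$q_-$ with probability at least $\frac12$ on $m$ samples from $p_0$.

Let $\qs=p_\theta$, where the $\theta_i$ are independent copies of $\Theta$. By
\eqref{eq:approx}, the convergence \eqref{eq:lln} holds with both limits
multiplied by $\lambda$. Hence returning $q_-$ violates \eqref{eq:eval} with
probability $1-o(1)$. A sample from $p_\theta$ is obtained by drawing $(i,y)$
as before and then drawing a point from $\mu_{i,y}$. The second step does not
depend on $\theta$, so \eqref{eq:fair} again shows that $\cA$ returns $q_-$
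with probability at least $\frac12-\binom m2/n$. The average failure
probability exceeds $\frac13$ for large $n$, a contradiction.
\end{proof}

\end{document}
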